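# Truncatable Unbiased Quantization for Wireless Federated Learning: An Exact Tail Criterion without Shared Randomness

Claude

*Autonomous unpublished manuscript*

***Abstract*—In wireless federated learning (FL), the bit width of stochastic quantization is fixed from a channel estimate, and an upload that misses the deadline is lost. We ask whether a device can instead send one stream whose every prefix is an exactly unbiased quantization of its update. We consider blocks of $d$ bounded weights, encoded with private randomness only, and require variance of the optimal order $4^{-q}$ after $q$ bits per weight, for every $q$. For any nondecreasing $\Psi\ge0$, we prove that the error in units of $2^{-q}$ can have tail $O(e^{-\Psi(t)})$, uniformly in $q$ and the input, if and only if $\int_1^\infty\Psi(t)\,t^{-d-1}dt<\infty$. Thus the optimal variance order is attainable for every $d$, sub-exponential error exactly when $d\ge2$, and sub-Gaussian error exactly when $d\ge3$. A shared seed with finitely many values leaves this criterion unchanged, whereas a countable seed with four bits of entropy gives bounded error. On links that deliver an error-free prefix whose length is independent of the encoder's randomness, blocks of three weights yield an unbiased, sub-Gaussian aggregation error at whatever bit widths arrive. The constants of the seedless construction are not optimized.**

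***Index Terms*—Wireless federated learning, stochastic quantization, successive refinement, shared randomness, error tails.**

## I. Introduction

Wireless FL devices must upload large model updates within a deadline. Li, Gao, Chiasserini, and Deng [1] meet this constraint by jointly choosing a pruning ratio, a quantization bit width, a device set, and a bandwidth allocation. Their analysis uses two properties of stochastic rounding: it is unbiased, and its variance with $q$ bits is $O(4^{-q})$. Its error is also bounded by one grid step. It is therefore sub-Gaussian at the scale $2^{-q}$, the kind of light-tail property on which high-probability convergence guarantees rely [2].

However, the bit width must be chosen before the rate of the link is known exactly. As discussed in [1, Sec. IV-C], an overestimated channel can cause a timeout and the loss of the whole update, and the suggested remedy is a conservative channel estimate. Decoding the bits that did arrive introduces bias. For example, under two-bit rounding to $\{0,\frac13,\frac23,1\}$, the leading bit is zero for every input in $[0,\frac13]$.

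This leads to our question. *Can the bit width be left to the channel, so that every prefix of one stream is as good as stochastic rounding?*

### A. Related Works

Stochastic quantization is a standard tool in distributed learning [3], [4]. Its bit width has been optimized under delay and outage constraints [5] and jointly with pruning [1]. In these schemes, the bit width is an input to the encoder.

Codes whose prefixes can be decoded are studied in successive refinement [6] and multi-resolution quantization [7], where the criterion is distortion and bias is allowed. Recent learning systems use this structure for trimmable gradient packets [8], nested integer weights [9], and rateless broadcast of dithered bit planes [10]. Dithering removes bias, but uses randomness common to both ends of the link [11].

The closest theoretical work is that of Ben-Basat, Mitzenmacher, and Vargaftik [12]. They study unbiased transmission of a number in $[0,1]$ with limited shared randomness, and prove that stochastic rounding is optimal for one bit when none is shared. Jiang, Gao, and Cai [13] obtain heavy-tail necessity results for one-bit codes on the whole real line. Zukerman, Hamoud, and Levy [14] make fixed-point compression unbiased by sending one randomly sampled binary digit. These works concern one message length at a time. We know of no earlier characterization of the errors that are possible when exact unbiasedness is required at all lengths.

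### B. Challenges and Contributions

Two requirements conflict. Exact unbiasedness needs random choices in the encoder, but a bit spent on a random choice occupies every longer prefix. Rounding afresh at each bit width would therefore accumulate overhead without bound. We resolve the conflict as follows.

- **Converse.** Without shared randomness, suppose that an unbiased stream for $d$ weights has variance $O(4^{-q})$ and normalized error tail $O(e^{-\Psi(t)})$ at infinitely many bit widths. Then $\int_1^\infty\Psi(t)t^{-d-1}dt<\infty$. The encoder and the reconstruction points may be arbitrary.
- **Construction.** We propose periodic look-ahead quantization (PLQ). Whenever the integral is finite, PLQ attains that tail at all bit widths simultaneously.
- **Shared randomness.** No finite-valued seed changes the criterion. With a countable seed of entropy four bits, every prefix reproduces stochastic rounding of each weight, with one bit per weight lost.
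- **Wireless FL.** Under the prefix-delivery model of Section II, three is the smallest block size that gives an unbiased, sub-Gaussian aggregation error uniformly over the delivered bit widths, without a shared seed.

PLQ borrows digit sampling from multilevel Monte Carlo compression [14] and inverse-probability weighting from [15]. Its new ingredient is a periodic ordering that lets one extra digit serve every truncation point. For $d=1$, our integral has the form of the one in Ingham's theorem on Fourier decay [16], although our proofs use no Fourier analysis.

Section II gives the model, Section III the converse, and Section IV the construction. Section V applies them to FL, and Section VI concludes.

**TABLE I. Main Notations**

| Notation | Definition |
|---|---|
| $d$ | Number of weights coded together |
| $\mathcal A=\{0,1\}^d$ | Symbol alphabet, one bit per weight |
| $q$ | Number of received symbols, i.e., the bit width |
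| $P_x$ | Law of the stream for input $x$ |
| $y_c$ | Reconstruction point of the finite word $c$ |
| $Y_q$, $Z_q$ | Estimate and normalized error at bit width $q$ |
| $\Psi$ | Tail exponent |
| $\Vert\cdot\Vert$ | Maximum norm |

## II. System Model

### A. Model Pruning and Aggregation

We consider one round of the system in [1] and omit the round index. Device $k$ retains $J_k=J(1-\rho_k)$ of the $J$ model weights and computes updates $\Delta w^{k,j}\in[-\overline w_k,\overline w_k]$. Let $\mathcal K^j$ be the set of participating devices that retain weight $j$. The server averages their decoded updates $\widehat{\Delta w}^{k,j}$, so the aggregation error is

$$e_j=\frac1{|\mathcal K^j|}\sum_{k\in\mathcal K^j}\big(\widehat{\Delta w}^{k,j}-\Delta w^{k,j}\big).\tag{1}$$

Weights with empty $\mathcal K^j$ are omitted. We map each update affinely to $[0,1]$, so the sign bit is counted in the bit width.

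### B. Truncatable Quantization

The retained weights are split into blocks $x\in[0,1]^d$. Let $\Omega=\mathcal A^{\mathbb N}$ be the space of streams, and write $\omega^q$ for the first $q$ symbols of $\omega\in\Omega$.

A *truncatable quantizer* consists of a Borel probability kernel $x\mapsto P_x$ on $\Omega$ and a point $y_c\in\mathbb R^d$ for every finite word $c$. The device draws $\omega\sim P_x$ without knowing how much of it will arrive. After $q$ symbols, the estimate and its normalized error are

$$Y_q=y_{\omega^q},\qquad Z_q=2^q\|Y_q-x\|.\tag{2}$$

The scale $2^{-q}$ is optimal even for a single bit width. Indeed, the $2^{qd}$ cubes of radius $2^{-q}/4$ around the reconstruction points cannot cover $[0,1]^d$.

### C. Computation and Communication Model

A device sends the first symbol of each block, then the second symbol of each block, and so on. It pads the last block if necessary. With deadline $T^{\max}$, computation time $T_k^{\rm cmp}$, realized rate $R_k$, and $z$ bits of range information, the delivered bit width is

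$$q_k=\left\lfloor\frac{R_k(T^{\max}-T_k^{\rm cmp})-z}{d\lceil J_k/d\rceil}\right\rfloor.\tag{3}$$

Devices with $q_k<1$ do not participate.

**Assumption 1** (Prefix Delivery)**.** *The server receives the first $q_k$ symbols of each block without error. Given the updates and masks, all blocks are encoded independently, and the $q_k$ are independent of the encoders' randomness.*

This assumption is used only in Theorem 3.

## III. Problem Formulation and Tail Analysis

### A. Problem Formulation

Fix a nondecreasing function $\Psi:[0,\infty)\to[0,\infty)$ and a set $\mathcal Q$ of bit widths.

**P1:** Find a truncatable quantizer and a constant $M<\infty$ such that, for all $q\in\mathcal Q$ and $x\in[0,1]^d$,

$$\mathbb E_x Y_q=x,\tag{4a}$$

$$\mathbb E_x Z_q^2\le M,\tag{4b}$$

$$P_x(Z_q>t)\le Me^{-\Psi(t)}\quad\text{for all }t\ge0.\tag{4c}$$

Constraints (4a) and (4b) are the guarantees of [1, Lemma 2], up to a constant. Constraint (4c) prescribes the tail. When $\mathcal Q$ has one element, stochastic rounding has $Z_q\le2$ and solves P1 for every $\Psi$.

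### B. Tail Analysis

**Theorem 1.** *Suppose that P1 is feasible for an infinite set $\mathcal Q$, even with the constraints imposed only for almost every $x$. Then*

$$\int_1^\infty\frac{\Psi(t)}{t^{d+1}}\,dt<\infty.\tag{5}$$

*Proof:* Given in Appendix A.

**Remark 1.** Informally, only about $t^d$ reconstruction points lie within $t2^{-q}$ of a typical input. Their subsets can locate the input to about $t^d$ further binary digits. The remaining bias must be cancelled by errors larger than $t$, which therefore cannot be too rare. Since all error scales share one code tree, their costs add up to give (5).

The obstruction survives a finite seed, and it also constrains finite streams.

**Corollary 1.** *Suppose that (5) fails.*

1. *P1 remains infeasible for every infinite $\mathcal Q$ if the encoder and decoder share a finite-valued random seed independent of $x$, with (4a)–(4c) averaged over the seed.*
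2. *Without a seed, no single $M$ makes P1 feasible for all the sets $\mathcal Q=\{1,\dots,Q\}$, even if the quantizer may depend on $Q$.*

*Proof:* Given in Appendix B.

## IV. Periodic Look-Ahead Quantization

### A. Look-Ahead with a Shared Seed

Write $x=\sum_{h\ge1}2^{-h}x_h$ with digit planes $x_h\in\mathcal A$, using the standard binary expansion and $1=0.111\ldots$. For integers $1\le r\le n$, the *look-ahead order* $(n,r)$ first sends $x_r$. Then, in slot $h=1,2,\dots$, it sends

$$x_{h+n}\ \text{ if }h\equiv r\pmod n,\qquad x_h\ \text{ otherwise}.\tag{6}$$

For example, the order $(3,2)$ is $x_2,x_1,x_5,x_3,x_4,x_8,\dots$

**Lemma 1.** *For $m\ge0$, the first $m+1$ symbols of the order $(n,r)$ are the planes $x_1,\dots,x_m$ and $x_{m+\ell}$, where $\ell\in\{1,\dots,n\}$ satisfies $m+\ell\equiv r\pmod n$.*

*Proof:* A plane with $h\not\equiv r$ is sent in slot $h$. A plane with $h\equiv r$ is sent in slot $h-n$, or first if $h=r$. ∎

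**Proposition 1.** *Let the shared seed equal $(n,r)$ with probability $2^{-n-1}$, for $1\le r\le n$, and send the order $(n,r)$. The seed has entropy four bits. For each $q=m+1\ge1$, every coordinate of*

$$Y_q=\sum_{h\le m}2^{-h}x_h+2^{-m}x_{m+\ell}\tag{7}$$

*has the law of stochastic rounding to the grid $2^{-m}\mathbb Z$. In particular, $\mathbb E_xY_q=x$ and $Z_q\le2$.*

*Proof:* The probabilities sum to $\sum_n n2^{-n-1}=1$, and the entropy is $\sum_n n(n+1)2^{-n-1}=4$. For each $n\ge\ell$, exactly one $r$ gives the offset $\ell$. Hence $\ell$ has probability $\sum_{n\ge\ell}2^{-n-1}=2^{-\ell}$, and (7) has mean $x$. Each of its coordinates is supported on two adjacent grid points. ∎

### B. Look-Ahead without a Shared Seed

Without a seed, the device must announce its order in a header. Long headers delay the digits, and a short prefix may end inside the header. PLQ handles the delay by making long headers rare. It handles unfinished headers by reweighting and by two rounding symbols.

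Assume (5). For large $i$, define

$$L_i=\max\{L\in\{1,\dots,2i\}:\ \Psi(2^{L+4})\le2^i/16\}.\tag{8}$$

This sequence is nondecreasing. Appendix C shows that we can choose $i_0\ge7$ with

$$\sum_{i\ge i_0}2^i\,2^{-dL_i}\le1.\tag{9}$$

In particular, $L_i\to\infty$. By the converse of Kraft's inequality for countable codes [17, Thm. 5.2.2], the pairs $(i,r)$ with $i\ge i_0$ and $1\le r\le2^i$ have prefix-free headers of $L_i$ symbols. We call $i$ the *class* and give it probability

$$p_i=2^{-2^{i-3}}\quad(i>i_0),\qquad p_{i_0}=1-\sum_{i>i_0}p_i\ge\tfrac12.$$

> **Algorithm 1** PLQ Encoder
>
> **Input:** a block $x\in[0,1]^d$.
> 1. Draw the class $i$ with probability $p_i$, and draw $r$ uniformly from $\{1,\dots,2^i\}$.
> 2. Send a random symbol $\xi\in\mathcal A$ with mean $x$.
> 3. Send the header of $(i,r)$.
> 4. Send a random symbol $\xi'\in\mathcal A$ with mean $u_i=\sum_{h>2^i}2^{2^i-h}x_h$.
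> 5. Send the look-ahead order $(2^i,r)$ until the link stops.

To decode at bit width $q$, put $m_i=q-L_i-3$ and call class $i$ *ready* if $m_i\ge0$. If no class is ready, output $\xi$. Otherwise, let $I$ be the largest ready class and put $H=2^I$. Let $\chi_h$ indicate that the drawn class is ready and that plane $x_h$ has arrived. The probability $\Pi_h=\Pr(\chi_h=1)$ does not depend on $x$. The decoder outputs

$$Y_q=\sum_{h\le H}2^{-h}\frac{\chi_h}{\Pi_h}\,x_h+2^{-H}\,\frac{\mathbf 1\{i=I\}}{p_I}\,\xi'.\tag{10}$$

An unfinished header implies that the class is not ready, so (10) is then zero. Thus (10) depends only on the received prefix.

**Theorem 2.** *If (5) holds, PLQ solves P1 with $\mathcal Q=\{1,2,\dots\}$. More precisely, it is unbiased at every bit width, and when class $i$ is drawn,*

$$Z_q\le2^{L_i+3}+C_0\quad\text{for all }q\text{ and }x,\tag{11}$$

*where $C_0=2^{i_0+L_{i_0}+4}+3$. Moreover, $\sup_{q,x}\mathbb E_x\big[Z_q^2+e^{\Psi(Z_q)}\big]<\infty$.*

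*Proof:* Given in Appendix C.

### C. Computational Complexity and Deployment

After its preamble, the encoder only copies digit planes. The coefficients in (10) depend on $q$ alone and can be shared by all blocks. The pruning ratio, device set, and bandwidth must still be chosen in advance, but the bit width need not be.

The constant $C_0$ is large, and we do not claim that seedless PLQ is competitive at small bit widths. When the seed of Proposition 1 can be shared or delivered reliably, that scheme is preferable, since it loses only one bit per weight.

## V. Results for Wireless FL

This section is analytical, and we report no experiments. Theorems 1 and 2 together show that, for any infinite $\mathcal Q$, **P1 is feasible if and only if (5) holds**. For $\Psi(t)=ct^\alpha$ with $c,\alpha>0$, the condition is $\alpha<d$. Table II lists the main cases. Its last row uses the fact that a bounded $Z_q$ would satisfy (4c) with $\Psi(t)=t^d$.

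**TABLE II. Guarantees Attainable by an Unbiased Stream, Uniformly over All Bit Widths**

| Guarantee | $d=1$ | $d=2$ | $d\ge3$ | Any $d$, seed of Proposition 1 |
|---|---|---|---|---|
| Variance $O(4^{-q})$ | Yes | Yes | Yes | Yes |
| Sub-exponential $Z_q$ | No | Yes | Yes | Yes |
| Sub-Gaussian $Z_q$ | No | No | Yes | Yes |
| Bounded $Z_q$ | No | No | No | Yes |

The first three columns hold both without a seed and with any finite-valued seed.

**Theorem 3.** *Under Assumption 1, let all devices use PLQ with $d=3$ and $\Psi(t)=t^2$. There is an absolute constant $C$ such that, conditionally on the updates, masks, and delivered bit widths, the error (1) has mean zero and satisfies, for every vector $v$,*

$$\mathbb E\exp\langle v,e\rangle\le\exp\Bigg(C\sum_j\frac{v_j^2}{|\mathcal K^j|^2}\sum_{k\in\mathcal K^j}\overline w_k^2\,4^{-q_k}\Bigg).\tag{12}$$

*For $d\le2$, no truncatable quantizer satisfies (12) with a constant independent of the updates and bit widths, even with a finite-valued seed.*

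*Proof:* Given in Appendix D.

Up to the value of $C$, (12) is the bound that Hoeffding's lemma gives for stochastic rounding when every device knows its bit width $q_k$ in advance.

## VI. Conclusion

We determined which error tails are compatible with exact unbiasedness and optimal variance order at every prefix of a stream, when no randomness is shared. The answer is the integral test (5). Sub-Gaussian error is possible precisely when at least three weights are coded together. The best constants remain open, as does their rate of growth with the maximum bit width when (5) fails.

## Appendix A: Proof of Theorem 1

Take $M\ge1$. Throughout, $q$ runs over $\mathcal Q$, and $x$ runs over inputs at which the constraints hold. Let $[c]$ be the set of streams with prefix $c$, and let $\mu$ be the uniform probability measure on $\Omega$. By (4b), $\sum_q\mathbb E_x\|Y_q-x\|^2<\infty$, so

$$Y_q\to x\qquad P_x\text{-almost surely}.\tag{13}$$

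**Step 1: Assigning scales to words.** For $i\ge0$, let

$$G_i=\{\omega:\ \exists\,x'\in[0,1]^d\ \text{ with }\ \|y_{\omega^q}-x'\|\le2^{i-q}\ \text{ for all }q\}.$$

The witness $x'$ is necessarily $\lim_q y_{\omega^q}$. The sets $G_i$ increase with $i$, and each is compact, being the projection of a compact set. Put $G_{-1}=\emptyset$ and $\mu_i=\mu(G_i\setminus G_{i-1})$. Then

$$\sum_{i\ge0}\mu_i\le1.\tag{14}$$

Say that a word $c$ has *scale* $i$ if $[c]$ meets $G_i$ but not $G_{i-1}$. By compactness, the union of the length-$q$ cylinders that meet $G_i$ decreases to $G_i$. Two facts follow:

- The fraction of length-$q$ words of scale $i$ tends to $\mu_i$.
- If $\omega\in G_i\setminus G_{i-1}$, then $\omega^q$ has scale $i$ for all large $q$.

**Step 2: Most of the probability lies on finitely many streams.** Fix an integer $s\ge0$, and put $p=Me^{-\Psi(2^s)}$. Let $N_q(x)$ count the length-$q$ words with $\|y_c-x\|\le2^{s-q}$, and let $N(x)=\liminf_qN_q(x)$. There are $2^{qd}$ words, so $\int N_q\,dx\le2^{(s+1)d}$. By Fatou's lemma, the same bound holds for $N$.

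At most $N(x)$ streams in $G_s$ have witness $x$, because distinct streams eventually have distinct prefixes. Hence, by (13), for almost every $x$ the restriction of $P_x$ to $G_s$ is carried by a finite set $A(x)$ of atoms, all with witness $x$.

Next, let $\omega\notin G_s$. Then $\|y_{\omega^q}-x\|>2^{s-q}$ for some $q$, so (4c) gives $P_x(\{\omega\})\le p$. It follows that

$$\lim_q\ \max_{|c|=q}P_x([c]\setminus G_s)\le p.$$

Indeed, the maximum is nonincreasing in $q$. If its limit exceeded $p$, König's lemma would give an atom outside $G_s$ of mass greater than $p$.

Write $\pi(x)=P_x(\Omega\setminus G_s)$. Splitting according to whether $Z_q>2^s$ gives

$$\pi(x)\le p+N_q(x)\max_{|c|=q}P_x([c]\setminus G_s).$$

Taking a subsequence along which $N_q(x)=N(x)$, we obtain $\pi(x)\le p(1+N(x))$ almost everywhere. Therefore

$$\int\pi(x)\,dx\le\beta:=Me^{-\Psi(2^s)}\big(1+2^{(s+1)d}\big).\tag{15}$$

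Suppose for now that $\beta\le1/16$. By Markov's inequality, the set $E=\{x:\pi(x)\le4\beta\}$ has volume at least $3/4$.

**Step 3: The prefix eventually determines the atom's mass.** Draw $X$ uniformly from $[0,1]^d$, and then draw $\omega\sim P_X$. By (13), $X$ is almost surely a Borel function of $\omega$. So is

$$W=P_X(\{\omega\})=\lim_qP_X([\omega^q]).$$

Define $a_c=\mathbb E[W\mid\omega^q=c]$, with $a_c=0$ for words of probability zero. Lévy's martingale convergence theorem gives $a_{\omega^q}\to W$ almost surely. A $P_x$-null set contains no atom of $P_x$. Thus, for almost every $x$,

$$a_{\omega^q}\to P_x(\{\omega\})\quad\text{for every }\omega\in A(x).\tag{16}$$

The numbers $a_c$ do not depend on $x$.

**Step 4: A set of words locates the input.** For almost every $x\in E$, the atoms in $A(x)$ have total mass at least $3/4$. By (4a), (4b), and the Cauchy–Schwarz inequality,

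$$\Big\|\sum_{\omega\in A(x)}P_x(\{\omega\})(y_{\omega^q}-x)\Big\|=\big\|\mathbb E_x[(Y_q-x)\mathbf 1\{\omega\notin G_s\}]\big\|\le2\sqrt{M\beta}\;2^{-q}.$$

Let $S=\{\omega^q:\omega\in A(x)\}$. For large $q$, these prefixes are distinct. The set $A(x)$ is finite, and each of its errors is at most $2^{s-q}$. Hence (16) gives, for all large $q$,

$$\sum_{c\in S}a_c\ge\tfrac12,\qquad\Big\|\sum_{c\in S}a_c(y_c-x)\Big\|\le3\sqrt{M\beta}\;2^{-q}.$$

Write $b(S)=\sum_{c\in S}a_cy_c\big/\sum_{c\in S}a_c$. Together with Step 1, this shows that for all large $q$:

- (i) $\sum_{c\in S}a_c>0$ and $\|x-b(S)\|\le6\sqrt{M\beta}\,2^{-q}$;
- (ii) every $c\in S$ has some scale $i\le s$ and satisfies $\|y_c-x\|\le2^{i-q}$.

Let $E_q$ be the set of points of $[0,1]^d$ for which some set $S$ of length-$q$ words satisfies (i) and (ii). It is a finite union of boxes. Almost every $x\in E$ belongs to $E_q$ for all large $q$, so Fatou's lemma gives

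$$\liminf_q\operatorname{vol}(E_q)\ge\tfrac34.\tag{17}$$

**Step 5: Counting the sets of words.** Divide $[0,1]^d$ into $2^{qd}$ cubes $D$ of side $2^{-q}$. Let $U(D)$ contain the words of each scale $i\le s$ whose reconstruction point is within $2^{i-q}$ of $D$. A word of scale $i$ belongs to $U(D)$ for at most $(2^{i+1}+2)^d\le2^{(i+2)d}$ cubes. Put

$$\Lambda_s=\sum_{i\le s}2^{(i+2)d}\mu_i.$$

By Step 1, the average of $|U(D)|$ over the cubes is at most $\Lambda_s+1$ for large $q$. Hence at most a quarter of the cubes have $|U(D)|>4\Lambda_s+4$.

In any other cube, (ii) leaves at most $2^{4\Lambda_s+4}$ choices of $S$. By (i), each choice accounts for volume at most $(12\sqrt{M\beta}\,2^{-q})^d$. Summing over the cubes and using (17), we get

$$\tfrac34\le\tfrac14+2^{4\Lambda_s+4}(144M\beta)^{d/2}.$$

Since $d\ge1$, this implies $144M\beta\ge2^{-8\Lambda_s-10}$. The last inequality is also true when $\beta>1/16$. Substituting (15) yields, for every $s\ge0$,

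$$\Psi(2^s)\le\ln(144M^2)+\big((s+1)d+11+8\Lambda_s\big)\ln2.\tag{18}$$

Finally, (14) gives

$$\sum_{s\ge0}2^{-sd}\Lambda_s=\sum_{i\ge0}\mu_i2^{(i+2)d}\sum_{s\ge i}2^{-sd}\le2\cdot4^d.$$

Therefore $\sum_s2^{-sd}\Psi(2^s)<\infty$. Since $\Psi$ is nondecreasing, this is equivalent to (5). ∎

## Appendix B: Proof of Corollary 1

**Part 1.** Suppose that the seed takes at most $2^{ad}$ values, with $a$ an integer. Let the device draw it privately and send it in the first $a$ symbols. The result is a seedless quantizer for the bit widths $\mathcal Q+a$, with normalized errors multiplied by $2^a$. It solves P1 for the exponent $\Psi(2^{-a}t)$, which also violates (5). This contradicts Theorem 1.

**Part 2.** Suppose that quantizers $(P^Q,y^Q)$ exist for all $Q$ with a common $M$. Take a diagonal subsequence along which, for every word $c$:

- the function $x\mapsto P_x^Q([c])$ converges weak-$*$ in $L^\infty$ to a function $\phi_c$;
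- either $y_c^Q$ converges to a point $y_c$, or $\|y_c^Q\|\to\infty$.

If $\|y_c^Q\|\to\infty$, then (4b) gives $P_x^Q([c])(1+\|y_c^Q\|)\to0$ uniformly in $x$. In this case $\phi_c=0$, and we set $y_c=0$.

Almost everywhere, the $\phi_c$ are nonnegative and satisfy the consistency relations for cylinder probabilities. They therefore define a kernel $P_x$. At each fixed $q$, the constraints are finite sums that are linear in these probabilities. For words with convergent $y_c^Q$, the coefficients in (4a) and (4b) converge uniformly in $x$. Those in (4c) converge boundedly and almost everywhere, because the boundary of a cube is null.

Thus (4a), (4b), and (4c) at $t=1,2,4,\dots$ hold in the limit for all $q$ and almost every $x$. These are the only constraints used in Appendix A, so (5) holds, a contradiction. ∎

## Appendix C: Proof of Theorem 2

**Existence of the headers.** Terms of $\sum_i2^{i-dL_i}$ with $L_i=2i$ are at most $2^{-i}$. If $L_i=L<2i$, maximality in (8) gives $2^i<16\Psi(2^{L+5})$. The sum of $2^i$ over all such $i$ is at most $32\Psi(2^{L+5})$. Hence

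$$\sum_i2^{i-dL_i}\le1+32\sum_{L\ge1}2^{-dL}\Psi(2^{L+5})<\infty$$

by (5). Thus (9) holds for large $i_0$.

**Unbiasedness.** If no class is ready, then $Y_q=\xi$ is unbiased and $Z_q\le2^q\le C_0$. Assume from now on that some class is ready. The ready classes are then $i_0,\dots,I$.

By Lemma 1, a ready class $i$ delivers every plane $h\le m_i$. It also delivers each plane $h\le m_i+2^i$ for at least one value of $r$. Consequently,

$$\Pi_h\ge p_i2^{-i}\quad\text{whenever }i\text{ is ready and }h\le m_i+2^i.\tag{19}$$

Taking $i=I$ shows that $\Pi_h>0$ for all $h\le H$. The mean of (10) is therefore $\sum_{h\le H}2^{-h}x_h+2^{-H}u_I=x$.

**Error bound.** Let class $i$ be drawn. Then

$$Y_q-x=\sum_{h\le H}2^{-h}\Big(\frac{\chi_h}{\Pi_h}-1\Big)x_h+2^{-H}\Big(\frac{\mathbf 1\{i=I\}}{p_I}\xi'-u_I\Big).$$

Planes with $\chi_h=0$ have $h>m_i$. They contribute at most $2^{q-m_i}=2^{L_i+3}$ to $Z_q$, whether or not $i$ is ready.

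Since class $I+1$ is not ready, $q<L_{I+1}+3\le2I+5$. The last term thus contributes at most

$$2^{q-H}/p_I\le2^{2I+5-2^I+2^{I-3}}\le1,$$

where we used $I\ge7$. The remaining planes contribute at most

$$\Sigma=\sum_{h\le H}2^{q-h}\big(\Pi_h^{-1}-1\big).$$

We split $\Sigma$ into three parts.

First, for $h\le m_{i_0}$, we have $\Pi_h\ge\frac12$ and $1-\Pi_h\le\sum_{a>i_0:\,m_a<h}p_a$. These terms sum to at most

$$2\sum_{a>i_0}p_a2^{q-m_a}\le\sum_{a\ge8}2^{2a+4-2^{a-3}}\le1.$$

For each other $h\le H$, let $a$ be the least ready class with $h\le m_a+2^a$. Second, by (19), the terms with $a=i_0$ sum to at most

$$2^{i_0+1}\,2^{q-m_{i_0}}=2^{i_0+L_{i_0}+4}.$$

Third, if $a>i_0$, then $h>m_{a-1}+2^{a-1}$. By (19), these terms sum to at most

$$\sum_{a>i_0}2^{a+2^{a-3}}\,2^{L_{a-1}+3-2^{a-1}}\le\sum_{a\ge8}2^{3a+1-3\cdot2^{a-3}}\le1.$$

Adding all the contributions proves (11).

**Moments.** Since $L_i\le2i$, (11) gives

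$$\mathbb E_xZ_q^2\le\sum_ip_i\,(2^{2i+3}+C_0)^2<\infty.$$

For all but finitely many classes, (11) also gives $Z_q\le2^{L_i+4}$, and so $\Psi(Z_q)\le2^i/16$ by (8). The series

$$\sum_{i>i_0}p_i\,e^{2^i/16}=\sum_{i>i_0}\exp\Big(-2^i\Big(\frac{\ln2}{8}-\frac1{16}\Big)\Big)$$

converges. In the finitely many other classes, $Z_q$ is bounded by (11). Thus $\mathbb E_xe^{\Psi(Z_q)}$ is bounded uniformly in $q$ and $x$, and Markov's inequality gives (4c). ∎

## Appendix D: Proof of Theorem 3

For $d=3$ and $\Psi(t)=t^2$, condition (5) holds. Theorem 2 then bounds $\mathbb E_xe^{Z_q^2}$ by an absolute constant.

For $a\in\mathbb R^3$, the variable $\langle a,Y_q-x\rangle$ is centered and is at most $\sqrt3\,\|a\|_2\,2^{-q}Z_q$ in absolute value. A centered variable $V$ with $\mathbb Ee^{V^2/\kappa^2}\le2$ satisfies $\mathbb Ee^V\le e^{C'\kappa^2}$ for an absolute $C'$ [18, Prop. 2.5.2]. After rescaling by Jensen's inequality, this gives

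$$\mathbb E_x\exp\langle a,Y_q-x\rangle\le\exp\big(C''\|a\|_2^2\,4^{-q}\big).$$

Apply this to each block of device $k$, with $a_j=2\overline w_kv_j/|\mathcal K^j|$ and with $a_j=0$ on padding. The blocks are conditionally independent by Assumption 1, so multiplying the bounds proves (12).

Conversely, suppose that (12) holds with $d\le2$. Take one device with one block, and let $v$ range over multiples of the coordinate vectors. Letting $v\to0$ from both sides shows that each coordinate is unbiased. Chernoff's inequality and a union bound then give (4b) and (4c), with $\Psi(t)=ct^2$ for some $c>0$. This exponent violates (5), contradicting Theorem 1 or Corollary 1. ∎
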